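# The Iterated Jacobian Outerproduct: An Optimal Metric for Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected Jacobian outerproduct (EJOP) is a cheap metric for nearest neighbor classification, and in experiments it can compete with metrics found by optimization. Existing theory shows that it can be estimated, but does not compare it with the best metric. We show that, once iterated, it is asymptotically optimal. For noiseless multi-class labels whose boundaries have finite area, and are not all parallel, we give a procedure with $O(\log^2 n)$ explicit updates. For every odd $k$, its $k$-NN error, divided by the smallest error of any Mahalanobis metric on the same sample, tends to one almost surely. Conversely, every asymptotically optimal sequence of metrics converges, up to scale, to the unique matrix that is proportional to its own weighted EJOP. If the labels depend on only $r$ directions, the error is of order $n^{-1/r}$ and these directions are recovered at rate $n^{-2/(r+1)+o(1)}$, without knowledge of $r$.

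## 1 Introduction

In multi-class classification we observe pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\in\mathbb R^d$ and $Y_i\in[c]$, and must predict the label of a new point. The $k$-nearest neighbor ($k$-NN) rule takes a vote among the closest sample points. Its accuracy depends on the distance, usually taken to be $\|x-x'\|_M=\sqrt{(x-x')^\top M(x-x')}$ with $M\succeq0$. Metric learning methods choose $M$ by optimizing a surrogate loss [4, 23]. A cheaper approach reads $M$ off the derivatives of the regression function. Gradient weights [15] do so one coordinate at a time, and the expected gradient outerproduct [22] does so in all directions. For a vector $f$ of class probabilities, Trivedi and Wang [21] introduced the EJOP, $\mathbb E[\mathbf J_f(X)\mathbf J_f(X)^\top]$. They proved that a rough estimator of it is consistent, and observed that the resulting classifier often comes close to those with optimized metrics.

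The idea of re-estimating gradients in the metric they produce goes back to multi-index regression [10, 24] and adaptive nearest neighbors [8], and it underlies recursive feature machines [18]. Recent analyses give recovery of the relevant subspace [25] and risk bounds for a local version of the recursion [14], in both cases for smooth targets. An older line of work derives good metrics from expansions of the nearest neighbor risk for smooth class probabilities [5, 20].

These results leave open the question raised by the experiments in [21]: how much is lost by estimating a metric instead of optimizing it? We show that for noiseless labels, asymptotically nothing is lost if the estimate is iterated. The benchmark is an oracle that sees both the distribution and the training sample, and picks the metric with the smallest true $k$-NN error. No method for learning a Mahalanobis metric can beat this oracle. We match it, including the leading constant, and show that the oracle's own metric converges to a weighted EJOP. To our knowledge, no such guarantee was known for a metric learning procedure that is polynomial in both $n$ and $d$. A single step, in contrast, can lose an arbitrarily large factor.

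Several ingredients have precedents. The fixed point is Petty's minimal surface area position [17], a case of Lewis's position [16], and our contraction argument adapts that of Cohen and Peng [3]. Boundary expansions for sets of finite perimeter appear in [6, 12]. The Euclidean 1-NN error for a homogeneous Poisson sample was computed in [19].

## 2 The Iterated Jacobian Outerproduct

When the label is a function $y(x)$ of the input, $f$ is a vector of indicators. It has a Jacobian only after smoothing, and the outerproduct then depends on the metric used to smooth. This is the reason for iterating.

### 2.1 Function Estimate

Let $\phi_H$ be the centered Gaussian density with covariance $H$. Put
$$\hat m_a(x)=\frac1n\sum_i\phi_{H/2}(x-X_i)\mathbb 1\{Y_i=a\},\qquad \hat p=\sum_{a\in[c]}\hat m_a ,$$
so that $\hat m/\hat p$ is the usual kernel estimate of $f$. We take the Jacobian outerproduct of the numerator and subtract that of the denominator:
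$$\hat G(H)=\int\big(\mathbf J_{\hat m}\mathbf J_{\hat m}^\top-\nabla\hat p\,\nabla\hat p^\top\big)dx=\frac1{n^2}\sum_{Y_i\ne Y_j}\nabla^2\phi_H(X_i-X_j).$$
The second equality follows from $\phi_{H/2}*\phi_{H/2}=\phi_H$. With $\zeta_{ij}=H^{-1/2}(X_i-X_j)$, define
$$N(H)=\sum_{Y_i\neq Y_j}e^{-|\zeta_{ij}|^2/2},\qquad \Sigma(H)=\sum_{Y_i\neq Y_j}e^{-|\zeta_{ij}|^2/2}\,\zeta_{ij}\zeta_{ij}^\top .$$
Then
$$H^{-1/2}\,\frac{\Sigma(H)}{N(H)}\,H^{-1/2}=H^{-1}+\frac{n^2}{\phi_H(0)N(H)}\,\hat G(H).$$
Thus the left side is the current metric $H^{-1}$ plus a multiple of the estimated EJOP.

### 2.2 The Iteration

Set $\epsilon=1/\log n$, $N_0=\log^3n$ and $M=I$.

**Stage 1.** Repeat the following at most $\lceil\log^2n\rceil$ times. Let $\bar H$ be the multiple of $M^{-1}$ with spectral norm $\epsilon^2$. If $N(\bar H)<N_0$, end the stage. Otherwise let $H\preceq\bar H$ be the multiple of $M^{-1}$ with $N(H)=N_0$, and set
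$$M\leftarrow M^{1/2}\,\frac{\Sigma(H)}{N(H)}\,M^{1/2}.$$

**Stage 2.** Call the first $n'=\lfloor n/2\rfloor$ points references and the others queries. Repeat the following at most $\lceil\sqrt{\log n}\rceil$ times. A query is a *mistake* if its nearest reference under $M$ has a different label, and we write $v$ for the vector joining the two. If there are fewer than $n^{1/4}$ mistakes, end the stage. Otherwise set, with $0/0=0$,
$$M\leftarrow\text{the average over mistakes of }\ \frac{Mvv^\top M}{\|v\|_M^2}.$$

The output is $\hat M_n=M/\operatorname{tr}M$. If a step is undefined we output $I/d$. Almost surely this happens for only finitely many $n$.

Each round needs only sums over pairs of points and at most one monotone scalar equation. Stage 2 resembles the near-miss statistic of Relief [13]. We will see that it performs the same update as Stage 1, but weights each part of the class boundary by its contribution to the nearest neighbor error.

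## 3 Notation and Setup

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the spectral norm. A *metric* is any nonzero $M\succeq0$. The restriction of its quadratic form to a subspace $W$ is $M|_W$. Matrices on a subspace are extended by zero to $\mathbb R^d$. Positive constants $C,c_0,c_1,\dots$ may depend on the distribution and on $k$, but not on $n$ or on the metric.

The $X_i$ are i.i.d. with law $\mu$. Fix an odd $k$. Let $L_n(M)$ be the $\mu$-measure of the set misclassified by the $k$-NN rule that uses the metric $M$ and all $n$ points. Tied votes are resolved by a fixed order on the classes, and tied distances arbitrarily. Let $R_n(M)$ be the expected error when the sample is replaced by a Poisson process $\Pi$ of intensity $n\mu$, counting no error if $\Pi$ has fewer than $k$ points.

### 3.1 Assumptions

- **Design.** The measure $\mu$ is supported on a compact convex set $\mathcal X$ with nonempty interior and diameter $D$. Its density $p$ is continuous and positive on $\mathcal X$, and zero outside.
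- **Labels.** $Y=y(X)=g(PX)$, where $P$ is the orthogonal projection on an unknown subspace $V$ of unknown dimension $r$. The unstructured case $V=\mathbb R^d$ is included.
- **Boundaries.** The sets $\{g=a\}$ have finite perimeter in $U=P(\operatorname{int}\mathcal X)$. No proper subspace of $V$ contains almost all of their normals.

No smoothness is required of the boundaries. The last two assumptions hold, for example, for any nontrivial semialgebraic partition of a semialgebraic $\mathcal X$, with $V$ taken minimal.

Let $\Gamma\subset U$ be the union of the reduced boundaries of the classes, and $S$ the $(r-1)$-dimensional Hausdorff measure on $\Gamma$. The indicator $g_a$ of class $a$ has distributional gradient $\nu_aS_a$, where $\nu_a$ is a unit normal and $S_a$ is the restriction of $S$ to the reduced boundary of the class. Almost every point of $\Gamma$ lies on exactly two reduced boundaries, with opposite normals $\pm\nu$ [1, Theorems 3.59 and 4.17].

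Write $x=(u,z)\in V\times V^\perp$, and put $q(u)=\int p(u,z)\,dz$ and $q_2(u)=\int p(u,z)^2dz$. When $r=d$, integration in $z$ means evaluation at $0$. The fiber of $\mathcal X$ over $u\in U$ meets $\partial\mathcal X$ only in its relative boundary. Hence
$$u_n\to u\in U,\ \ z_n\to0\quad\Longrightarrow\quad p(u_n,z+z_n)\to p(u,z)\ \text{ for almost every }z. \tag{1}$$
In particular $q$ and $q_2$ are *weights*, by which we mean bounded, continuous, positive functions on $U$. Recall also that if $\omega_n(u_n)\to\omega(u)$ whenever $u_n\to u$, then $\omega$ is continuous and $\omega_n\to\omega$ locally uniformly.

### 3.2 The Limiting Operator

For a weight $\omega$ and a matrix $A\succ0$ on $V$, define
$$G_\omega(A)=\int\frac{\nu\nu^\top}{\|\nu\|_{A^{-1}}}\,\omega\,dS,\qquad \Phi_\omega(A)=\int\|\nu\|_{A^{-1}}\,\omega\,dS,$$
$$F_\omega(A)=(\det A)^{1/(2r)}\,\Phi_\omega(A),\qquad T_\omega(A)=A+\frac{G_\omega(A)}{\Phi_\omega(A)}.$$
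We call $G_\omega(A)$ the *weighted EJOP in the metric $A$*. The proof of Lemma 8 shows that $\mathbb E\hat G(H)$ is asymptotically proportional to $G_{q_2}((H|_V)^{-1})$ as $H$ is scaled to zero.

We drop the subscript when $\omega=q^{1-1/r}$. By Lemma 1 below, there is a unique $M_*\succ0$ on $V$ with
$$M_*\propto G(M_*),\qquad \operatorname{tr}M_*=1 .$$

Finally, take the $k$ points closest to the origin in a unit-rate Poisson process on $\mathbb R^r$. Let $\kappa=\kappa(r,k)$ be the expected absolute value of the median of their first coordinates.

## 4 Optimality of the Estimator $\hat M_n$

The proof has two main difficulties. First, competing metrics may depend on the sample and may degenerate as $n$ grows. Second, our assumptions give no rate for a single EJOP estimate, yet the argument needs $V$ to precision $o(n^{-1/r})$. We resolve the second by showing that the error of each step is small *relative to the current metric*, even at bandwidths far below the nearest neighbor distance.

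> **Main Result**
>
> **Theorem 1.** Let $r\ge2$. Almost surely, the following hold for every odd $k$.
>
> (a) $\displaystyle n^{1/r}\inf_ML_n(M)\to\kappa F(M_*)$.
>
> (b) $\displaystyle \frac{L_n(\hat M_n)}{\inf_ML_n(M)}\to1$.
>
> (c) Every sequence of metrics with $L_n(M_n)/\inf_ML_n(M)\to1$ satisfies $M_n/\operatorname{tr}M_n\to M_*$.

*Proof.* Put $t=n^{-1/r}$, and associate with a metric $M_n$ the quadratic form
$$Q_n(\xi,z)=\|(t\xi,z)\|^2_{M_n},\qquad(\xi,z)\in V\times V^\perp. \tag{2}$$
By Lemma 4(ii), $n^{1/r}R_n(M_*)\to\kappa F(M_*)$.

Now let $M_n$ be any sequence with $R_n(M_n)=O(n^{-1/r})$, rescaled as in Lemma 6. Every subsequence has a further subsequence along which $Q_n\to Q$, where $Q(\xi,0)=\|\xi\|_A^2$ for some $A\succ0$. Along it, Lemmas 4(i), 5 and 1 give
$$\lim n^{1/r}R_n(M_n)\ge\kappa F(A)\ge\kappa F(M_*). \tag{3}$$
Hence $n^{1/r}\inf_MR_n(M)\to\kappa F(M_*)$. Since $r\geq 2$, Lemma 7 then gives $\sup_M|L_n(M)/R_n(M)-1|\to0$, which proves (a). Part (b) follows from Lemmas 10 and 4(ii).

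In (c), equality holds throughout (3), so $A\propto M_*$ by Lemma 1. Moreover $t^2\|(\xi,z)\|_{M_n}^2=Q_n(\xi,tz)\to\|\xi\|_A^2$, which gives the claim. ∎

### 4.1 Bounding the Distance to the Fixed Point

**Lemma 1.** Let $\omega$ be a weight. Up to scale, $F_\omega$ has a unique minimizer $A_\omega$, which is also the unique solution of $G_\omega(A)\propto A$.

Let $\Delta_\omega(A)$ be the logarithm of the ratio of the largest to the smallest eigenvalue of $A_\omega^{-1}A$. Let $K\ge1$, $\gamma=1/(3r+3)$ and $0\le\delta\le\gamma/3$. If $\Delta_\omega(A)\le K$ and $(1-\delta)T_\omega(A)\preceq A'\preceq(1+\delta)T_\omega(A)$, then
$$\Delta_\omega(A')\le(1-\gamma/K)\Delta_\omega(A)+3\delta\le K,\qquad T_\omega(A)\succeq(1+e^{-K}/r)A .$$

*Proof.* Let $e$ be a unit eigenvector for $\lambda_{\min}(A)$. Since the normals span $V$,
$$\Phi_\omega(A)\ge\lambda_{\min}(A)^{-1/2}\int|\nu\cdot e|\,\omega\,dS\ge c_0\lambda_{\min}(A)^{-1/2}. \tag{4}$$
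So $F_\omega$ has compact sublevel sets in $\{\det A=1\}$, and a minimizer $A_\omega$ exists. Differentiating $\log F_\omega$ with respect to $A^{-1}$ gives $G_\omega(A_\omega)/\Phi_\omega(A_\omega)=A_\omega/r$.

Let $\alpha A_\omega\preceq A\preceq\beta A_\omega$ with $\log(\beta/\alpha)=\Delta_\omega(A)=:\Delta$. Comparing integrands, $G_\omega(A)$ lies between $\sqrt\alpha\,G_\omega(A_\omega)$ and $\sqrt\beta\,G_\omega(A_\omega)$. Likewise $\Phi_\omega(A)=\Phi_\omega(A_\omega)/\sqrt\sigma$ for some $\sigma\in[\alpha,\beta]$. Therefore
$$\frac{\sqrt{\alpha\sigma}}rA_\omega\preceq T_\omega(A)-A\preceq\frac{\sqrt{\beta\sigma}}rA_\omega .$$
The left inequality gives the last claim. The two together give
$$\Delta-\Delta_\omega(T_\omega(A))\ge\log\frac{r+\sqrt{\sigma/\alpha}}{r+\sqrt{\sigma/\beta}}\ge\log\frac{r+1}{r+e^{-\Delta/2}}\ge\frac{1-e^{-\Delta/2}}{r+1}\ge\gamma\min(\Delta,1),$$
where the second step uses monotonicity in $\sigma$.

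If $G_\omega(A)\propto A$, the left side is zero, so $\Delta=0$. This proves both uniqueness claims. For $\Delta\le K$ we have $\min(\Delta,1)\ge\Delta/K$. Passing from $T_\omega(A)$ to $A'$ adds at most $\log\frac{1+\delta}{1-\delta}\le3\delta$. ∎

### 4.2 Bounding the Boundary Layer

For $\xi=(\xi_1,\dots,\xi_k)\in V^k$ and $t>0$, let $E(t,\xi)$ be the set of $u\in U$ such that all the points $u+t\xi_j$ lie in $U$ and the vote among their labels differs from $g(u)$.

**Lemma 2.** We have $|E(t,\xi)|\le t\,S(\Gamma)\sum_j|\xi_j|$. Suppose that $t_n\to0$ and $\xi^n\to\xi$, and that uniformly bounded measurable functions $\omega_n$ converge locally uniformly on $U$ to a continuous $\omega$. Then
$$\frac1{t_n}\int_{E(t_n,\xi^n)}\omega_n\,du\to\int\big|\operatorname{med}_j\nu\cdot\xi_j\big|\,\omega\,dS .$$

*Proof.* Let $\varphi\ge0$ vanish outside $U\cap(U-v)$. Since $U$ is convex, restricting $g_a$ to lines parallel to $v$ [1, Theorem 3.103] gives
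$$\int\varphi(u)|g_a(u+v)-g_a(u)|\,du\le\int_0^1\!\!\int\varphi(u-sv)\,|\nu_a\cdot v|\,dS_a(u)\,ds. \tag{5}$$
An error requires $g(u+t\xi_j)\ne g(u)$ for some $j$, so summing (5) over $a$ gives the first claim.

By the same argument, for large $n$ the part of $E(t_n,\xi^n)$ within $\eta$ of $\partial U$ has measure at most $Ct_nS\{u:\operatorname{dist}(u,\partial U)\le2\eta\}$. The last factor tends to $0$ with $\eta$. It therefore suffices to identify the vague limit points on $U$ of the measures $t_n^{-1}\mathbb 1_{E(t_n,\xi^n)}du$.

Fix a class $a$, set $\xi_0=\xi_0^n=0$, and put $\chi_j=g_a(\cdot+t_n\xi_j^n)$. The functions $(\chi_i-\chi_j)/t_n$ converge as distributions to $\nu_a\cdot(\xi_i-\xi_j)\,S_a$. By (5) and lower semicontinuity of total variation, their absolute values converge vaguely to $|\nu_a\cdot(\xi_i-\xi_j)|\,S_a$. Hence their positive parts also converge, to the positive part of the limit.

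Let $\pi$ be a permutation of $[k]$, and put $j_*=\pi(\frac{k+1}2)$. Since the $\chi_j$ take values in $\{0,1\}$,
$$\big|\operatorname{med}_{j\ge1}\chi_j-\chi_{j_*}\big|\le\sum_{i<j}\big(\chi_{\pi(i)}-\chi_{\pi(j)}\big)_+ .$$
Any vague limit point $\lambda_a$ of $|\operatorname{med}_{j\geq 1}\chi_j-\chi_0|/t_n$ therefore satisfies, as measures,
$$\big|\lambda_a-|\nu_a\cdot\xi_{j_*}|S_a\big|\le\sum_{i<j}\big(\nu_a\cdot(\xi_{\pi(i)}-\xi_{\pi(j)})\big)_+S_a .$$
The right side vanishes on the set where $\pi$ sorts the numbers $\nu_a\cdot\xi_j$ increasingly. As $\pi$ is arbitrary, $\lambda_a=|\operatorname{med}_j\nu_a\cdot\xi_j|\,S_a$.

Where at most two labels occur among the $k+1$ points, the indicator of an error is $\frac12\sum_a|\operatorname{med}_{j\geq1}\chi_j-\chi_0|$. It remains to consider the set where three given labels all occur. Any vague limit of its indicator divided by $t_n$ is bounded by $CS_a$ for each of the three classes. Such a limit is carried by the intersection of three reduced boundaries, so it is zero. ∎

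Put $\psi(v)=\int p(x)p(x+v)\mathbb 1\{y(x)\ne y(x+v)\}\,dx$. The error term in the next statement is proportional to $|Pv|$ rather than to $|v|$. This is what makes the iteration stable.

**Corollary 3.** There is a bounded nondecreasing function $\varrho$, with $\varrho(0+)=0$, such that for all $v\in\mathbb R^d$,
$$\Big|\psi(v)-\int|\nu\cdot v|\,q_2\,dS\Big|\le|Pv|\,\varrho(|v|).$$

*Proof.* By Lemma 2 with $k=1$, both terms are at most $C|Pv|$. Let $v_n\to0$ with $t_n=|Pv_n|>0$, and pass to a subsequence along which $\xi^n=Pv_n/t_n$ converges. Apply Lemma 2 with $\omega_n(u)=\int p(u,z)\,p((u,z)+v_n)\,dz$, which converges locally uniformly to $q_2$ by (1). ∎

### 4.3 The Limit of $n^{1/r}R_n(M_n)$

From here through Section 4.4, $r\ge2$ and $t=n^{-1/r}$. Let $Q\geq0$ be a quadratic form on $V\times V^\perp$ with $Q(\xi,0)=\|\xi\|_A^2$ and $A\succ0$. Given $(u,z)$, take a Poisson process of points $(\xi,z')$ with intensity $p(u,z')\,d\xi\,dz'$. Let $\xi_1,\dots,\xi_k$ be the first components of the $k$ points with the smallest values of $Q(\xi,z'-z)$. Define
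$$\mathcal R(Q)=\iint\mathbb E\big|\operatorname{med}_j\nu(u)\cdot\xi_j\big|\;p(u,z)\,dz\,dS(u).$$

For Stage 2 we need one more quantity. For $b\in V$, let $\varphi_{M,b}(v)=(b^\top Mv)^2/\|v\|_M^2$, which lies in $[0,\|b\|_M^2]$. When $k=1$, define $R_n^b(M)$ like $R_n(M)$, but with each error weighted by $\varphi_{M,b}(v)$, where $v$ joins the test point to its nearest neighbor.

**Lemma 4.** (i) If the forms (2) converge to such a $Q$, then $n^{1/r}R_n(M_n)\to\mathcal R(Q)$.

(ii) If $M_n|_V\to A\succ0$ and $\|M_n|_{V^\perp}\|=o(n^{-2/r})$, then $n^{1/r}R_n(M_n)\to\kappa F(A)$. For $k=1$, moreover,
$$\frac{R_n^b(M_n)}{R_n(M_n)}\to\frac{b^\top T(A)\,b}{r+1}.$$

*Proof.* (i) Write the test point as $x=(u,z)$ and its neighbors as $(u+t\xi_j,z_j)$. Since $nt^r=1$, the Mecke formula gives
$$R_n(M_n)=\int_{V^k}\int_{E(t,\xi)}W_n(u,\xi)\,du\,d\xi,$$
where
$$W_n(u,\xi)=\frac1{k!}\int p(u,z)\prod_jp(u+t\xi_j,z_j)\;e^{-\Lambda_n}\,dz\,dz_1\cdots dz_k,$$
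$$\Lambda_n=\iint p(u+t\xi',z')\,\mathbb 1\Big\{Q_n(\xi',z'-z)\le\max_jQ_n(\xi_j,z_j-z)\Big\}\,d\xi'dz'.$$
For large $n$ and $|z'-z|\le D$,
$$c_0|\xi'|^2-C\le Q_n(\xi',z'-z)\le C(|\xi'|^2+1). \tag{6}$$
The level sets of $Q(\cdot,z'-z)$ are null. So (1), (6) and dominated convergence show that $W_n(u_n,\xi)\to W(u,\xi)$ whenever $u_n\to u\in U$. Here $W$ is given by the same formulas with $t=0$ and with $Q$ in place of $Q_n$. By Lemma 2, for each $\xi$,
$$\frac1t\int_{E(t,\xi)}W_n\,du\to\int|\operatorname{med}_j\nu\cdot\xi_j|\,W(u,\xi)\,dS(u). \tag{7}$$
The integral of the right side over $\xi$ is $\mathcal R(Q)$, again by the Mecke formula. It remains to dominate the left side.

Let $\rho=\max_j|\xi_j|$ and $u\in E(t,\xi)$, so that $t\rho\le D$. By (6), when $\rho$ exceeds a constant, the indicator in $\Lambda_n$ equals one for all $|\xi'|\le c_1\rho$, where we may take $c_1\le1$. Let $\bar q$ be the largest value of $q$ at the points $u,u+t\xi_1,\dots,u+t\xi_k$, and let it be attained at $u'$. Consider the points
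$$(1-\alpha-\beta)x+\alpha x'+\beta x'',\qquad\alpha=\frac{c_1}2,\quad\beta=\frac{c_1t\rho}{2D},$$
with $x'$ in the fiber of $\mathcal X$ over $u'$ and $x''\in\mathcal X$. They lie in $\mathcal X$, and their projections lie within $c_1t\rho$ of $u$. They fill a volume of at least $\alpha^{d-r}\beta^r|U|\,\bar q/\max p$. Hence $\Lambda_n\ge c_2\bar q\rho^r$, and
$$W_n\le\bar q^{\,k+1}e^{-c_2\bar q\rho^r}\le C\rho^{-r(k+1)}.$$
Since $W_n$ is also bounded, the left side of (7) is at most $C(1+\rho)^{1-r(k+1)}$. This is integrable on $V^k$ because $r>1$.

(ii) After multiplying $M_n$ by $t^{-2}$, we have $Q_n\to Q$ with $Q(\xi,z)=\|\xi\|_A^2$. The points $A^{1/2}\xi$ form a Poisson process of rate $q(u)/\sqrt{\det A}$. By scaling and rotation invariance,
$$\mathbb E|\operatorname{med}_j\nu\cdot\xi_j|=\kappa\,\|\nu\|_{A^{-1}}(\det A)^{1/(2r)}q(u)^{-1/r},$$
so $\mathcal R(Q)=\kappa F(A)$.

For $R_n^b$, the integrand of $W_n$ acquires a bounded factor. It converges to $(b^\top A\xi)^2/\|\xi\|_A^2$ for $\xi\ne0$, and the proof of (i) applies unchanged. In the limit the direction $\vartheta$ of $A^{1/2}\xi_1$ is uniform on the sphere and independent of its length. For $s\in V\setminus\{0\}$,
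$$\mathbb E\big[|s\cdot\vartheta|\,\vartheta\vartheta^\top\big]=\frac{\mathbb E|s\cdot\vartheta|}{r+1}\Big(I+\frac{ss^\top}{|s|^2}\Big).$$
Take $s=A^{-1/2}\nu$, multiply by $A^{1/2}$ on both sides, and integrate against $q^{1-1/r}dS$. This gives the stated ratio. ∎

### 4.4 Bounding $\inf_MR_n(M)$ from Below

We first show that a competitor gains nothing by tilting its metric or by giving some weight to $V^\perp$.

**Lemma 5.** For $Q$ and $A$ as above, $\mathcal R(Q)\ge\kappa F(A)$.

*Proof.* Fix $(u,z)$, and condition on the $(k+1)$st smallest value of $Q(\xi,z'-z)$. The corresponding sublevel set has total intensity $\tau$, whose law is Gamma$(k+1)$ for every $Q$. Given $\tau$, the $k$ selected points are i.i.d. from the normalized intensity on this set. By completing the square, its section at $z'$ is a translated $A$-ball of some volume $w(z')\geq0$, and $\int w(z')p(u,z')\,dz'=\tau$.

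Fix $s>0$. Let $\beta(w)$ be the volume of the intersection of the slab $\{|\nu\cdot\xi|\le s\}$ with the centered $A$-ball of volume $w$. Translating the ball cannot increase this volume, by Anderson's inequality for symmetric convex sets [2]. Also $\beta$ is concave. Indeed, in coordinates where $A=I$, its derivative is the fraction of the bounding sphere inside the slab, which is nonincreasing in $w$. Jensen's inequality now gives
$$\mathbb P(|\nu\cdot\xi|\le s\mid\tau)\le\frac1\tau\int\beta(w(z'))\,p(u,z')\,dz'\le\frac{q(u)}\tau\,\beta\Big(\frac\tau{q(u)}\Big). \tag{8}$$

Let $a_\pm=\mathbb P(\pm\nu\cdot\xi>s\mid\tau)$ and $B(a)=\mathbb P(\operatorname{Bin}(k,a)>k/2)$. Then
$$\mathbb P\big(|\operatorname{med}_j\nu\cdot\xi_j|>s\mid\tau\big)=B(a_+)+B(a_-)\ge2B\Big(\frac{a_++a_-}2\Big). \tag{9}$$
To see the inequality, note that $B'(a)\propto(a(1-a))^{(k-1)/2}$. So $B'(a)\le B'(a')$ whenever $a\le a'$ and $a+a'\le1$, and moving $a_+$ and $a_-$ toward their mean does not increase the sum.

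The function $B$ is increasing, and both (8) and (9) are equalities for the form $\|\xi\|_A^2$. Integrating over $s$, $\tau$, $z$ and $u$ proves the lemma. ∎

Next we show that a sequence of metrics with no such limit has error of a larger order.

**Lemma 6.** Suppose $R_n(M_n)=O(n^{-1/r})$. Then the $M_n$ can be rescaled so that, for large $n$, the forms $Q_n$ are bounded and $Q_n(\xi,0)\ge c_0|\xi|^2$, with constants depending on the sequence.

*Proof.* There is $\eta>0$ such that, with $\mathcal X'=\{x:\operatorname{dist}(x,\mathcal X^{\mathsf c})>\eta\}$,
$$|\{x\in\mathcal X':y(x)\ne y(x+v)\}|\ge c_1|Pv|\qquad\text{for all }|v|\le\eta. \tag{10}$$
To see this, let $\omega(u)$ be the integral of $\min\{1,(\operatorname{dist}(x,\mathcal X^{\mathsf c})-\eta_0)_+\}$ along the fiber over $u$. For small $\eta_0$, the quantity $\int|\nu\cdot e|\,\omega\,dS$ is bounded below over unit vectors $e\in V$. Lemma 2 with $k=1$ then gives (10) for a sufficiently small $\eta\le\eta_0$.

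Rescale $M_n$ so that $E=\{v:\|v\|_{M_n}\le1,\ |v|\le\eta\}$ has volume $1/n$. Every $M_n$-ball of radius one centered in $\mathcal X$ then has $\mu$-mass at most $(D/\eta)^d\max p/n$.

Take $v\in E$ and $x\in\mathcal X'$ with $y(x)\ne y(x+v)$. The set $x+v/2+E/2$ lies in $\mathcal X$, and within $M_n$-distance one of both $x$ and $x+v$. Some class occupies volume at least $2^{-d}/(cn)$ of it. That class is wrong for one of the two points, say $x_*$. With probability at least $c_2$, the process $\Pi$ has exactly $k$ points in this part of the class and no others within distance one of $x_*$. In that case $x_*$ is misclassified.

By (10), the points misclassified with probability at least $c_2$ therefore have volume at least $c_1|Pv|/2$. So $R_n(M_n)\ge c_3\max_{v\in E}|Pv|$, and by hypothesis $|Pv|\le Ct$ on $E$.

The set $\{(\xi,z):(t\xi,z)\in E\}$ is thus symmetric and convex, has volume one, and lies in a fixed ball. It must contain a fixed ball around the origin. On that ball $Q_n\le1$, so the forms are bounded. Finally, if $|\xi|=2C$ then $(t\xi,0)\notin E$, while $t|\xi|\le\eta$ for large $n$. Hence $Q_n(\xi,0)>1$. ∎

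### 4.5 Bounding $|L_n(M)-R_n(M)|$

The next bound is uniform over all metrics, including singular ones. It allows both the oracle and our procedure to choose $M$ using the same sample that supplies the neighbors.

**Lemma 7.** Almost surely, for all large $n$ and all metrics $M$,
$$|L_n(M)-R_n(M)|\le C\Big(\frac{R_n(M)}{\log n}+\frac{\log^5n}n\Big).$$
Now let $k=1$ and $\|M\|=1$, and fix a unit vector $b\in V$. The same bound, with $R_{n'}(M)$ on the right, holds for the difference between the fraction of queries that are mistakes and $R_{n'}(M)$. It also holds for the difference between the $\varphi_{M,b}$-weighted fraction and $R^b_{n'}(M)$.

*Proof.* We may assume $\|M\|=1$. Integrating first along a top eigenvector shows that $\|X-x\|_M^2$ falls in any given interval of length $\eta$ with probability at most $C\sqrt\eta$. For $x\in\mathcal X$, let $\mathcal B_x$ be the $M$-ball around $x$ of mass $\log^2n/n$.

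*Few balls meet.* By convexity of $\mathcal X$, multiplying the radius of a ball centered in $\mathcal X$ by four multiplies its mass by at most $4^d\max_{\mathcal X} p/\min_{\mathcal X} p$. Suppose $\mathcal B_x$ meets $\mathcal B_{x'}$. Then the ball around $x$ of radius $\|x-x'\|_M$ lies in the fourfold dilate of whichever has the larger radius, so it has mass at most $C\log^2n/n$. Consequently
$$\mu\{x':\mathcal B_x\cap\mathcal B_{x'}\ne\emptyset\}\le1/J$$
for an integer $J\asymp n/\log^2n$ that depends on neither $M$ nor $x$.

*Concentration.* We use a continuous form of Janson's fractional covering argument [11]. Let $Z=\int Z_x\,d\mu(x)$, where $Z_x\in[0,1]$ depends only on $\Pi\cap\mathcal B_x$.

Draw $x_1,\dots,x_J$ independently from $\mu$, and call $x_i$ isolated if its ball meets none of the others. Given $x_i$, this has probability $\pi(x_i)\ge(1-1/J)^{J-1}\ge1/e$. Put $\alpha_i=\mathbb 1\{x_i\text{ isolated}\}/(e\pi(x_i))\in[0,1]$.

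Given all the $x_i$, the variables $Z_{x_i}$ at isolated points are independent. Since $e^s\le1+s+s^2$ for $|s|\le1$, we have for $|\lambda|\le1$
$$\mathbb E_\Pi\exp\Big(\sum_i\alpha_i\big[\lambda(Z_{x_i}-\mathbb E_\Pi Z_{x_i})-\lambda^2\,\mathbb E_\Pi Z_{x_i}\big]\Big)\le1 .$$
Averaging over the $x_i$ and applying Jensen's inequality gives
$$\mathbb E\exp\Big(\frac Je\big[\lambda(Z-\mathbb EZ)-\lambda^2\mathbb EZ\big]\Big)\le1 .$$
Taking $\lambda=\pm1/\log n$, we obtain, with probability at least $1-2e^{-\log^2n}$,
$$|Z-\mathbb EZ|\le\frac{\mathbb EZ}{\log n}+\frac{C\log^5n}n. \tag{11}$$

*Uniformity.* Call $x$ *stable* if $\mathcal B_x$ contains at least $k+1$ points of $\Pi$, and their squared distances to $x$ differ from each other and from zero by at least $n^{-6}$. A given $x$ is unstable with probability at most
$$\mathbb P(\operatorname{Poisson}(\log^2n)\le k)+Cn^2n^{-3}\le C/n.$$
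If $x$ is stable and $\|M'-M\|\le n^{-8}$, then for large $n$ its $k$ nearest neighbors are the same under $M$ and $M'$. The weight $\varphi_{M,b}$ changes by $O(n^{-2})$.

We apply (11) to three choices of $Z_x$: the indicator that $x$ is unstable, the indicator that $x$ is stable and misclassified, and the latter multiplied by $\varphi_{M,b}$. Each depends only on $\Pi\cap\mathcal B_x$. Take a union bound over an $n^{-8}$-net of $\{M\succeq0:\|M\|=1\}$, which has $n^{O(d^2)}$ elements. At every net point the unstable set then has mass $O(\log^5n/n)$. The bounds therefore extend from the net to all $M$.

Conditioning $\Pi$ to have exactly $n$ points multiplies the failure probability by $O(\sqrt n)$, so it remains summable. For the statements about queries, apply the above to the $n'$ references. Then condition on the references, and apply Bernstein's inequality to the query averages of the same three functions at each net point. The Borel–Cantelli lemma completes the proof. ∎

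### 4.6 Bounding the Iterates of Stage 1

In this subsection $r\ge1$ and the weight is $q_2$. For $H\succ0$, put $A_H=(H|_V)^{-1}$ and
$$m(H)=n^2(2\pi)^{d/2}\sqrt{\tfrac2\pi\det H}\;\Phi_{q_2}(A_H).$$
By (4), $m(H)\asymp n^2w\sqrt{\det H}$, where $w=\|H|_V\|^{1/2}$.

**Lemma 8.** Almost surely, uniformly over $H\succ0$ with $\|H\|\le\epsilon^2$ and $m(H)\ge N_0/2$,
$$\frac{N(H)}{m(H)}\to1,\qquad\Big\|\frac{\Sigma(H)}{N(H)}-I-H^{1/2}\frac{G_{q_2}(A_H)}{\Phi_{q_2}(A_H)}H^{1/2}\Big\|\to0 .$$
For large $n$, every $H\succ0$ with $\|H\|\le\epsilon^2$ and $m(H)<N_0/2$ has $N(H)<N_0$.

*Proof.* Write $m=m(H)$, and let $\zeta$ be a standard Gaussian vector. Then
$$\mathbb E\Sigma(H)=n(n-1)(2\pi)^{d/2}\sqrt{\det H}\;\mathbb E\big[\zeta\zeta^\top\psi(H^{1/2}\zeta)\big],$$
and $\mathbb EN(H)$ is the same expression without $\zeta\zeta^\top$. By Corollary 3, replacing $\psi(v)$ by $\int|\nu\cdot v|\,q_2\,dS$ changes either Gaussian expectation by at most $w\,\mathbb E[(1+|\zeta|)^3\varrho(\epsilon|\zeta|)]=o(w)$. Now use
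$$\mathbb E|s\cdot\zeta|=\sqrt{2/\pi}\,|s|,\qquad\mathbb E\big[|s\cdot\zeta|\,\zeta\zeta^\top\big]=\sqrt{2/\pi}\,\Big(|s|I+\frac{ss^\top}{|s|}\Big)$$
with $s=H^{1/2}\nu$. This proves both limits with $N$ and $\Sigma$ replaced by their means.

Each entry of $\Sigma$, and $N$ itself, is a sum $\sum_{i\ne j}a(X_i,X_j)$, where $a$ is symmetric and $|a(X_i,X_j)|\le Ce^{-|\zeta_{ij}|^2/4}\mathbb 1\{Y_i\ne Y_j\}$. Thus
$$n^2\,\mathbb E|a|\le Cm,\qquad n\sup_x\mathbb E|a(x,X)|\le Cn\sqrt{\det H}\le C\sqrt m .$$
The last step uses $w\ge\lambda_{\min}(H)^{1/2}\ge\sqrt{\det H}$.

Consider the Hoeffding decomposition of this sum. Its linear part has independent terms bounded by $C\sqrt m$, with total variance at most $Cm^{3/2}$, so Bernstein's inequality applies. For the degenerate kernel $a_0$ we use the following consequence of [7, 9]. For $s\ge1$, with probability at least $1-Ce^{-s}$,
$$\Big|\sum_{i\ne j}a_0(X_i,X_j)\Big|\le C\Big(s\,n\|a_0\|_{L^2}+s^{3/2}\sqrt n\,\sup_x\|a_0(x,\cdot)\|_{L^2}+s^2\|a_0\|_\infty\Big).$$
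Here the right side is at most $C(sm^{1/2}+s^{3/2}m^{1/4}+s^2)$. The total deviation from the mean is therefore at most $C(m^{3/4}s^{1/2}+s^2)$. For $s=O(\log n)$ and $m\ge N_0/2$, this is $o(m)$.

The condition $m\ge N_0/2$ forces $H\succeq c_0n^{-4}I$. On this range the statistics and their means are Lipschitz in $H$, with a constant polynomial in $n$. A net of polynomial size and the Borel–Cantelli lemma give uniformity.

For the last claim, move from $H$ to $\epsilon^2I$ along a segment. Since $m(\epsilon^2I)>N_0$, the segment contains some $H'\succeq H$ with $m(H')=N_0/2$. Then $N(H)\le N(H')<N_0$. ∎

**Lemma 9.** Rescale the output $M$ of Stage 1 so that $\operatorname{tr}M|_V=1$. Almost surely, for large $n$,
$$M|_V\succeq c_1I,\qquad\|M|_{V^\perp}\|\le n^{-4/(r+1)+o(1)} .$$

*Proof.* Let $M^{(\ell)}$ be the metric after $\ell$ rounds, and put $A_\ell=\big((M^{(\ell)})^{-1}|_V\big)^{-1}$. Equivalently,
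$$\|\xi\|^2_{A_\ell}=\min_z\|(\xi,z)\|^2_{M^{(\ell)}}.$$
By Lemma 8, there is $\delta=\delta_n\to0$ such that every round performed satisfies
$$(1-\delta)\big(M^{(\ell)}+T_{q_2}(A_\ell)-A_\ell\big)\preceq M^{(\ell+1)}\preceq(1+\delta)\big(M^{(\ell)}+T_{q_2}(A_\ell)-A_\ell\big). \tag{12}$$
The form $T_{q_2}(A_\ell)-A_\ell$ does not involve $z$. Minimizing (12) over $z$ therefore gives
$$(1-\delta)T_{q_2}(A_\ell)\preceq A_{\ell+1}\preceq(1+\delta)T_{q_2}(A_\ell),\qquad A_0=I .$$
By Lemma 1, for large $n$ the $A_\ell$ have bounded condition number, and $A_{\ell+1}\succeq(1+c_0)A_\ell$.

We claim that
$$(1-\delta)^\ell I\preceq M^{(\ell)}\preceq2A_\ell+(1+\delta)^\ell I. \tag{13}$$
The lower bound is immediate from (12). The upper bound follows by induction, because for small $\delta$
$$(1+\delta)\big(A_\ell+T_{q_2}(A_\ell)\big)\preceq\Big(\frac{1+\delta}{1+c_0}+\frac{1+\delta}{1-\delta}\Big)A_{\ell+1}\preceq2A_{\ell+1}.$$
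In particular $A_\ell\preceq M^{(\ell)}|_V\preceq3A_\ell$. This proves the first assertion, and the whole lemma when $r=d$.

Let $r<d$, and put $\tau_\ell=\operatorname{tr}A_\ell\ge(1+c_0)^\ell$. By (13), $\lambda_{\min}(M^{(\ell)})$ and all eigenvalues of $M^{(\ell)}|_{V^\perp}$ are $e^{O(\delta\ell)}$. Also $\det M^{(\ell)}=\det A_\ell\cdot\det M^{(\ell)}|_{V^\perp}$. The matrix $\bar H$ formed from $M^{(\ell)}$ therefore satisfies
$$m(\bar H)=n^2\epsilon^{d+1}\,\tau_\ell^{-(r+1)/2}\,e^{O(1+\delta\ell)} .$$
By Lemma 8, another round is performed only if this is at least $N_0/2$. That forces $\ell=O(\log n)$, so the stage ends through its test before reaching the limit on rounds.

At that moment $m(\bar H)\le2N_0$ and $e^{\delta\ell}=n^{o(1)}$. Hence $\tau_\ell\ge n^{4/(r+1)-o(1)}$, while $\|M^{(\ell)}|_{V^\perp}\|=n^{o(1)}$. ∎

### 4.7 Bounding the Iterates of Stage 2

**Lemma 10.** Let $r\ge2$. Almost surely,
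$$\hat M_n|_V\to M_*,\qquad\|\hat M_n|_{V^\perp}\|\le n^{-4/(r+1)+o(1)}=o(n^{-2/r}).$$

*Proof.* Fix $\beta$ with $2/r<\beta<4/(r+1)$. Let $\mathcal M_n$ be the set of metrics with
$$\operatorname{tr}M|_V=1,\qquad\Delta(M|_V)\le K,\qquad\|M|_{V^\perp}\|\le n^{-\beta}.$$
By Lemma 9, for a suitable constant $K\ge1$, the rescaled output of Stage 1 lies in $\mathcal M_n$.

Every sequence of metrics $M_n\in\mathcal M_n$ has a subsequence to which Lemma 4(ii) applies, so the conclusions of that lemma hold uniformly on $\mathcal M_n$. We use them with $k=1$ and sample size $n'$. We combine them with Lemma 7, applied to finitely many vectors $b$ that determine a quadratic form on $V$.

It follows that, uniformly on $\mathcal M_n$, the number of mistakes is of order $n^{1-1/r}$, which exceeds $n^{1/4}$. Moreover the updated metric $M'$ satisfies
$$(r+1)\,M'|_V=T(M|_V)+o(1).$$
Since $T(M|_V)\succeq M|_V\succeq c_0I$, Lemma 1 gives
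$$\Delta(M'|_V)\le(1-\gamma/K)\,\Delta(M|_V)+o(1)\le K .$$

By the Cauchy–Schwarz inequality, $M'\preceq M$. Also $\operatorname{tr}M'|_V\ge1/(r+2)$ for large $n$. One round followed by rescaling thus multiplies $\|M|_{V^\perp}\|$ by at most $r+2$. Over $\lceil\sqrt{\log n}\rceil$ rounds the total factor is $n^{o(1)}$, so all iterates stay in $\mathcal M_n$. The number of rounds tends to infinity, so $\Delta(\hat M_n|_V)\to0$. ∎

## 5 Bounds on Eigenvalues and Recovery of the Relevant Subspace

The procedure never estimates $r$ and never truncates a spectrum. Its output nevertheless reveals both $r$ and $V$.

> **Eigenvalue and Eigenspace Bounds**
>
> **Theorem 2.** Let $2\le r<d$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $\hat M_n$, and let $\hat V$ be the span of its top $r$ eigenvectors. Almost surely, $\hat\lambda_1,\dots,\hat\lambda_r$ converge to the nonzero eigenvalues of $M_*$, and
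> $$\hat\lambda_{r+1}\le n^{-4/(r+1)+o(1)},\qquad\|\sin\Theta(V,\hat V)\|\le n^{-2/(r+1)+o(1)},$$
> where $\Theta$ denotes the principal angles.

*Proof.* By Lemma 10, $\hat M_n\to M_*$, which gives the first claim. The min-max principle gives $\hat\lambda_{r+1}\le\|\hat M_n|_{V^\perp}\|$.

Let $\hat P$ be the projection on $\hat V$. Every unit vector $z\in V^\perp$ satisfies $\hat\lambda_r|\hat Pz|^2\le z^\top\hat M_nz\le\|\hat M_n|_{V^\perp}\|$. The supremum of $|\hat Pz|$ over such $z$ is $\|\sin\Theta(V,\hat V)\|$. ∎

## 6 The Single-Index Case

When $r=1$, the class boundaries are finitely many parallel hyperplanes. Too few mistakes remain for Stage 2 to average, and we obtain a rate but not the constant.

**Theorem 3.** If $r=1$, then $L_n(\hat M_n)\le n^{-1+o(1)}$ almost surely.

*Proof.* Let $M$ be the output of Stage 1, rescaled as in Lemma 9. For $|v|\le D$ we have $\big|\|v\|_M-|Pv|\big|\le\theta$, with $\theta\le n^{-1+o(1)}$.

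Suppose $Px$ is at distance $s\ge8\theta+\log^2n/n$ from the finite set $\Gamma$. The interval of radius $s/2$ around $Px$ has $q$-mass at least $c_0\log^2n/n$. This is because $q$ is bounded below near $\Gamma$, and intervals of fixed length centered in $\bar U$ have mass bounded below. By the relative VC bounds for intervals, almost surely for large $n$, every such interval contains the projections of at least $k$ references.

These references are within $M$-distance $s/2+\theta$ of $x$. Sample points with another label are at distance at least $s-\theta$, which is larger. Errors are therefore confined to slabs of mass $n^{-1+o(1)}$. By the same VC bounds, these slabs contain $n^{o(1)}$ queries, so Stage 2 ends without changing $M$. ∎

## 7 Comparison with a Single Step

Iteration is needed even in the plane. Let $\mu$ be uniform on $[-2,2]^2$, and let the two classes be the rectangle $[0,1]\times[0,\eta]$ and its complement, with $0<\eta<1$. All our weights are then constant. For $A=\operatorname{diag}(a_1,a_2)$ and $s=(a_2/a_1)^{1/4}$,
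$$G(A)\propto\operatorname{diag}(\eta\sqrt{a_1},\sqrt{a_2}),\qquad F(A)\propto\eta s+1/s .$$
Lemmas 4(ii) and 7 and Theorem 1 give the following limits for every odd $k$.

| Metric | Matrix, up to scale | Limit of $L_n/\inf_M L_n(M)$ |
|---|---|---|
| Euclidean | $\operatorname{diag}(1,1)$ | $(\eta^{1/2}+\eta^{-1/2})/2$ |
| One-step EJOP, $G(I)$ | $\operatorname{diag}(\eta,1)$ | $(\eta^{1/4}+\eta^{-1/4})/2$ |
| Iterated EJOP, $M_*$ | $\operatorname{diag}(\eta^2,1)$ | $1$ |

One step improves on the Euclidean metric, but its loss is unbounded as $\eta\to0$.

When $r<d$, consistency of a metric estimate is not enough even for the right order of error. By Lemmas 6 and 7, any sequence of metrics within a constant factor of the oracle must satisfy $\|M_n|_{V^\perp}\|=O(n^{-2/r})\|M_n\|$. Stage 1 exceeds this precision in $O(\log n)$ rounds. A grid over $r$-dimensional subspaces with the corresponding mesh $n^{-1/r}$ would have on the order of $n^{d-r}$ elements.

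## 8 Conclusion

We showed that, for noiseless multi-class labels with $r\geq2$, the best Mahalanobis metric for the $k$-NN rule converges to a fixed point of the weighted Jacobian outerproduct. An explicit iteration on the training sample attains its error up to a factor $1+o(1)$.

The result is asymptotic, with $d$, $k$ and the distribution fixed. It does not cover noisy labels, including the smooth class probabilities considered in [21], or a number of neighbors that grows with $n$.
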